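# ON MINTY'S EXISTENCE-THEOREM FOR MAXIMAL MONOTONIC SETS: A PROOF BY ONE SEPARATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $X$ and $Y$ are real or complex reflexive Banach spaces, each the conjugate of the other, and that $E \subset X \times Y$ is a maximal monotonic set. Suppose also that $E$ has a subset $A$ on which $\operatorname{Re}\langle x,y\rangle$ is bounded above, and that the zero-vector $\theta$ is interior to the convex hull of the projection of $A$ on $Y$. Minty [7, Theorem 2] proved that $E$ then contains a point $(x_0,\theta)$, provided the unit ball of $X$ is smooth. This note derives his theorem from one algebraic identity and one separation of a point from a convex set. The proof gives his bound on $\|x_0\|$ as well. It does not use smoothness, and in place of reflexivity it needs only that $X$ be the conjugate of the normed space $Y$.

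The problem is to find $x_0$ satisfying the linear inequalities $\operatorname{Re}\langle x_0,y\rangle \le \operatorname{Re}\langle x,y\rangle$, one for each $(x,y)\in E$. Minty solves finite subsystems by an earlier theorem [6], bounds their solutions of least norm by means of smoothness, and passes to the whole system by weak compactness. Rockafellar [10] removed both the smoothness and the boundedness hypothesis. His argument, as shortened by Phelps [9, Theorem 1.9 and Corollary 1.10], uses Baire's theorem, the Debrunner–Flor lemma [2], an a priori bound, and compactness. The fixed-point theorem used for that lemma can be avoided here by an elementary intersection principle (see [5]), but subsystems must still be solved, bounded and assembled.

The shortest earlier treatments known to me, and the closest to this one, are the convex-analytic ones of Simons and Zălinescu [14], Simons [13] and Borwein [1]. They introduce Fitzpatrick's function [4] on $X\times Y$, use the facts that it majorizes the pairing and agrees with it on $E$, and then apply a duality or sandwich theorem for convex functions, which in turn rests on the Hahn–Banach theorem.

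The proof below applies Hahn–Banach directly to the coefficients of the inequalities, regarded as points of $Y\times\mathbf{R}$. The solution is the slope of the separating hyperplane. No auxiliary function, duality theorem, subsystem, compactness argument or passage to a limit is needed, and maximality enters only in the last sentence. The works just cited prove more than Minty's theorem, since they dispense with his boundedness hypothesis. For a fair comparison, Remark 3 shows that one further paragraph does the same here when $Y$ is complete.

**2. Preliminaries.** Throughout, $Y$ is a real or complex normed space, $X$ is its conjugate space, and $\langle x,y\rangle$ is the value of $x$ at $y$. This includes every conjugate pair of reflexive Banach spaces. We call $E\subset X\times Y$ *monotonic* if
$$\operatorname{Re}\langle x-x',\,y-y'\rangle\ge 0\qquad\text{for all }(x,y),\ (x',y')\in E,$$
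and *maximal* if, in addition, no other monotonic set contains it. Following [7], we write $K[S]$ for the convex hull of $S$, $P$ for the projection $(x,y)\mapsto y$, and $\mathfrak S(\varepsilon;u)$ for the closed ball in $Y$ of radius $\varepsilon$ about $u$.

The continuous real-linear functionals on $Y$ are the maps $\operatorname{Re}\langle x,\cdot\rangle$ with $x\in X$, and such a map has norm $\|x\|$. (With complex scalars, the functional $\ell$ comes from $\langle x,y\rangle=\ell(y)-i\ell(iy)$.) The only other fact used in the main proof is the geometric form of the Hahn–Banach theorem:

*If a convex set $C$ in a real normed space has interior points, and the origin is not one of them, then some nonzero continuous linear functional is $\le 0$ throughout $C$.*

This is [11, Theorem 3.4(a)], applied to the origin and the interior of $C$, which is dense in $C$.

**3. Main existence-theorem.** Minty's two hypotheses on $A$ say precisely that (i) and (ii) below hold for some positive $\varepsilon$ and $M$. The following statement therefore contains his theorem.

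THEOREM 1. *Let $Y$ be a real or complex normed space with conjugate space $X$, and let $E\subset X\times Y$ be monotonic. Suppose that a set $A\subset E$ and numbers $\varepsilon>0$, $M>0$ satisfy*

(i) $\mathfrak S(\varepsilon;\theta)\subset K[P(A)]$,

(ii) $\operatorname{Re}\langle x,y\rangle\le M$ *for all* $(x,y)\in A$.

*Then there is an $x_0\in X$ with $\|x_0\|\le M/\varepsilon$ such that $\operatorname{Re}\langle x-x_0,y\rangle\ge 0$ for all $(x,y)\in E$. If $E$ is maximal, then $(x_0,\theta)\in E$, so that $\theta\in P(E)$.*

*Proof.* In $Y\times\mathbf R$, put
$$C=K\big[\{(y,r): r\ge \operatorname{Re}\langle x,y\rangle\text{ for some }x\text{ with }(x,y)\in E\}\big].$$
By (ii), $C$ contains $P(A)\times[M,\infty)$. Hence, by (i),
$$C\supset \mathfrak S(\varepsilon;\theta)\times[M,\infty).\tag{1}$$

Suppose $(\theta,r)\in C$, and write it as a convex combination $\sum\lambda_i(y_i,r_i)$, with $(x_i,y_i)\in E$ and $r_i\ge\operatorname{Re}\langle x_i,y_i\rangle$. Then
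$$0\le \tfrac12\sum_{i,j}\lambda_i\lambda_j\operatorname{Re}\langle x_i-x_j,\,y_i-y_j\rangle=\sum_i\lambda_i\operatorname{Re}\langle x_i,y_i\rangle\le r,\tag{2}$$
where the cross terms vanish because $\sum\lambda_iy_i=\theta$.

Thus $C$ has interior points by (1), and $(\theta,0)$ is not one of them by (2). Separation gives $x_0\in X$ and $s\in\mathbf R$, not both zero, such that
$$\operatorname{Re}\langle x_0,y\rangle\le sr\qquad\text{for all }(y,r)\in C.\tag{3}$$
From (1) and (3) we get $\varepsilon\|x_0\|\le sM$. Since $x_0$ and $s$ are not both zero, this forces $s>0$. Rescale so that $s=1$; then $\|x_0\|\le M/\varepsilon$.

For $(x,y)\in E$, taking $r=\operatorname{Re}\langle x,y\rangle$ in (3) gives $\operatorname{Re}\langle x-x_0,y\rangle\ge0$. So $E\cup\{(x_0,\theta)\}$ is monotonic, and it equals $E$ if $E$ is maximal. ∎

**4. Generalizations of the main theorem.** The proof is now complete. The following remarks show how it adapts to three known extensions; the first two correspond to Remarks 2 and 4 of [7].

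REMARK 1. Let $u\in Y$ and $v\in X$. In place of (i) and (ii), suppose that $\mathfrak S(\varepsilon;u)\subset K[P(A)]$ and that $\operatorname{Re}\langle x-v,y-u\rangle\le M$ on $A$. Theorem 1, applied to the translate $E-(v,u)$, yields an $x_0$ with $\|x_0-v\|\le M/\varepsilon$ and $\operatorname{Re}\langle x-x_0,y-u\rangle\ge0$ for all $(x,y)\in E$.

REMARK 2. If $P(E)$ lies in a real linear subspace $Y_0$ of $Y$, closed or not, then (i) may be weakened to $\mathfrak S(\varepsilon;\theta)\cap Y_0\subset K[P(A)]$. Indeed, separation within $Y_0\times\mathbf R$ gives a real-linear functional $\ell$ on $Y_0$, of norm at most $M/\varepsilon$, with $\ell(y)\le\operatorname{Re}\langle x,y\rangle$ for all $(x,y)\in E$. A norm-preserving extension of $\ell$ to $Y$ has the form $\operatorname{Re}\langle x_0,\cdot\rangle$, and this $x_0$ is as required.

REMARK 3. *If $Y$ is complete, $E$ is maximal monotonic, and $\theta\in\operatorname{int}K[P(E)]$, then $\theta\in P(E)$.* This is Rockafellar's result [10]. It follows from the same proof when countable convex combinations are allowed.

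Let $A_n=\{(x,y)\in E:\|x\|\le n,\ \|y\|\le n\}$ and $K_n=K[P(A_n)]$. The sets $K_n\cap(-K_n)$ increase to a neighborhood of $\theta$. By Baire's theorem the closure of one of them has an interior point. Being convex and symmetric, that closure contains a ball $\mathfrak S(2\varepsilon;\theta)$. Fix this $n$. Given $z_0\in\mathfrak S(\varepsilon;\theta)$, choose $w_1,w_2,\ldots\in K_n$ successively so that each $z_k=2z_{k-1}-w_k$ has norm at most $\varepsilon$. Then $z_0=\sum_{k\ge1}2^{-k}w_k$, so $z_0$ is a countable convex combination of points of $P(A_n)$.

Now take $C$ to be the set of countable convex combinations $\sum\lambda_i(y_i,r_i)$, where $(x_i,y_i,r_i)$ is any bounded sequence with $(x_i,y_i)\in E$ and $r_i\ge\operatorname{Re}\langle x_i,y_i\rangle$. This set is convex and contains the former $C$. We have just shown that it satisfies (1) with $M=n^2$. The calculation (2) remains valid, since all the series converge absolutely. The rest of the proof is unchanged.

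**5. An application.** We return to the equation $f(x)=u$ which motivated [7]. A function is called monotonic when its graph is.

THEOREM 2. *Let $Y$ be a normed space with conjugate space $X$, let $f:X\to Y$ be continuous and monotonic, and let $u\in Y$. Suppose that, for some $B\subset X$,*

(i) $u\in\operatorname{int}K[f(B)]$,

(ii) $\operatorname{Re}\langle x,f(x)-u\rangle$ *is bounded above on* $B$.

*Then $f(x)=u$ has a solution.*

*Proof.* Remark 1, applied to the graph of $f$ with $v=\theta$, gives an $x_0$ such that $\operatorname{Re}\langle x-x_0,f(x)-u\rangle\ge0$ for every $x\in X$. Put $x=x_0+th$ with $t>0$, divide by $t$, and let $t\to0$. Then $\operatorname{Re}\langle h,f(x_0)-u\rangle\ge0$ for every $h\in X$, and hence $f(x_0)=u$. ∎

**6. Acknowledgement.** The ingredients of the proof are all known.

The double sum in (2) is a classical device in extension theorems for monotonic sets; compare [2] and the proof of [9, Lemma 1.7]. Convexifying the pairing over a monotonic set is the idea behind Simons's "big convexification" [12] and Penot's representative function [8]. In fact $C$ is the projection on $Y\times\mathbf R$ of the convex set whose closure is the epigraph of that function. The use of Hahn–Banach to solve infinite systems of linear inequalities goes back to Mazur and Orlicz and to Fan [3], and the verification that $s>0$ is the usual one for the existence of subgradients. The series in Remark 3 is borrowed from the proof of the open mapping theorem, and the last step of Theorem 2 is the familiar argument of Minty and Browder.

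I claim only the direct argument of Section 3, which I have not seen in the literature in this form.
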